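# Minimax Distributional Regression for Arbitrary Response Variables Using ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of conditional probabilities for a family of events in an arbitrary response space. Suppose each probability follows a hierarchical composition model with regression rate $\phi_n=n^{-2/(2+\gamma)}$. Ren, Madrid Padilla and Madrid Padilla (2026) obtained a uniform rate $\phi_n\log^4n$ for nested families. For their inclusion-consistent estimator, the bound on the average error grows with the inclusion graph. We show that the minimax uniform rate for every nontrivial family of VC dimension $V$ is $\min\{1,\phi_n+V/n\}$, and that an estimator which is itself a conditional distribution attains it. We then move the supremum over events inside the integral over covariates. If the conditional density is bounded, the rate in this stronger loss is still $\phi_n$, up to logarithms, for nested families and orthants. For general families with $V\ge2$ we obtain $n^{-2/(V+1+\gamma)}$ and show that this exponent cannot be improved. Without a density bound, the curse of dimensionality returns even for scalar responses.

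## 1 Introduction

When the response is a network, a curve or a point on a manifold, its conditional law is conveniently described by the probabilities of events. Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(X,Y)\in[0,1]^d\times\mathcal Y$, and let $\Lambda$ be a family of measurable subsets of $\mathcal Y$. The targets are
$$F_A^*(x)=\mathbb P(Y\in A\mid X=x),\qquad A\in\Lambda .$$

This formulation is due to Ren, Madrid Padilla and Madrid Padilla (2026), henceforth RMM. Their Theorem 1 controls separate least squares fits uniformly over a *chain*, meaning a family totally ordered by inclusion, and a corollary covers orthants. These fits may contradict one another. Their Theorem 2 treats a constrained estimator that respects the inclusions among $m$ sets. The resulting bound concerns the average error, and its stochastic term is multiplied by the mean number $\bar a_m$ of ancestors in the inclusion graph. For a chain, $\bar a_m=(m+1)/2$. They leave lower bounds open.

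We consider two losses:
$$\mathcal L_{\rm set}(\widehat F)=\sup_{A\in\Lambda}\int|\widehat F_A-F_A^*|^2\,dP_X,\qquad
\mathcal L_{\rm Kol}(\widehat F)=\int\sup_{A\in\Lambda}|\widehat F_A-F_A^*|^2\,dP_X .$$
The first is the population form of the uniform loss of RMM. The second, the conditional Kolmogorov loss, is at least as large. It also controls events $A(x)$ that depend on the covariate and the data, such as estimated prediction sets. We ask for the optimal rate in each loss, and whether a probability kernel can attain it.

### 1.1 Summary of results

**Framework and estimators.** In addition to the preliminary estimator of RMM, we study a *projected* estimator and a *chained* estimator. Both are probability kernels, so their predictions are additive and inclusion-consistent at every $x$.

**General theory.** Theorem 1 extends Theorem 1 of RMM to all VC families, with exponential tails and an additive cost $V/n$. Theorem 2 gives a corresponding uniform bound for the projected estimator, in which the inclusion graph plays no role. Theorem 3, the main new upper bound, controls $\mathcal L_{\rm Kol}$ for the chained estimator. It uses a density bound but no smoothness in $y$.

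**Convergence rates for dense ReLU networks.** Under hierarchical composition, Corollaries 1 and 2 give
$$\mathbb E\mathcal L_{\rm set}\lesssim\phi_n+\frac Vn,\qquad
\mathbb E\mathcal L_{\rm Kol}\lesssim\begin{cases}\phi_n(\log n)^{2u}&\text{for intersections of $u$ chains},\\ n^{-2/(V+1+\gamma)}&\text{for any family with }V\ge2.\end{cases}$$

**Lower bounds.** Theorem 4 shows that the first rate is minimax for every nontrivial family, provided the hardest component has at most $d$ inputs. It also shows that $2/(V+1+\gamma)$ is the best exponent valid for all families and all $d$, and that the density bound cannot be dropped.

### 1.2 Related work

**Distributional regression.** Regression of event indicators goes back to Foresi and Peracchi (1995). The closest results are those of RMM and their scalar predecessor (Madrid Padilla et al., 2025). Minimax theory is available for other losses: Kullback–Leibler (Bilodeau et al., 2023), Hölder integral probability metrics (Tang and Yang, 2025), and multivariate scoring rules (Kunkel et al., 2026). Recent network rates place structure on a single generator or exponential tilt (Chai et al., 2026; Chen et al., 2026; Lang et al., 2026). Here, as in RMM, each event may have its own compositional structure.

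**Structured estimation under order constraints.** Rearrangement and projection restore consistency without increasing an error aggregated over events (Chernozhukov et al., 2010; Predd et al., 2009). To control the worst event, we instead use a minimum distance step in the spirit of Yatracos (1985).

**Chaining and misspecified regression.** Chaining has been built into algorithms before, for example by Gaillard and Gerchinovitz (2015). We chain over events. Each increment is fitted by a soft-thresholded form of the disagreement-based regression of Amortila et al. (2024), and Lemma 2 adapts their argument so that the error scales with the variance of the increment. Estimation over finite nets is classical (Yatracos, 1985), and projective geometries are a known source of difficult VC families (Alon et al., 1987).

### 1.3 Notation

Throughout, $n\ge3$, and $V$ is the larger of $1$ and the VC dimension of $\Lambda$. We write $\|\cdot\|$ for the $L^2(P_X)$ norm, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $N$ for external covering numbers. Constants $c,C$ may change between lines, and subscripts show what they depend on.

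A *kernel* $F$ assigns a probability measure $A\mapsto F_A(x)$ measurably to each $x$, and $F_s(x)$ is the integral of a function $s$ against that measure. We assume that $F^*$ is a kernel. As in RMM, suprema and selections are assumed measurable, and least squares minimizers are assumed to exist.

A class $\mathcal F$ of $[0,1]$-valued functions has *complexity* $H\ge1$ if
$$\log N(\epsilon,\mathcal F,L^2(Q))\le H\{1+\log(1/\epsilon)/\log n\}$$
for all $\epsilon\in(0,1]$ and all finitely supported probability measures $Q$. A finite class has complexity $1+\log|\mathcal F|$. A class with uniform entropy at most $v\log(a/\epsilon)$, where $v,a\ge1$, has complexity $v\log(an)$. We say that $\mathcal F$ has *accuracy* $b$ if every $F_A^*$, $A\in\Lambda$, is within supremum distance $b$ of a member of $\mathcal F$.

### 1.4 Outline

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. Appendices A–D contain the proofs, and Appendix E compares rates.

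## 2 Methodology

**Preliminary estimator.** Following RMM, for classes $\mathcal F_A\subseteq\mathcal F$ let
$$\widehat F_A^{\rm pre}\in\operatorname*{arg\,min}_{f\in\mathcal F_A}\sum_{i=1}^n\{1_A(y_i)-f(x_i)\}^2 .$$

**Projected estimator.** Take $\mathcal F_A=\mathcal F$. Let $\widehat F^{\rm proj}$ minimize over all kernels, to within $1/n$, the criterion
$$\Gamma(F)=\sup_{A\in\Lambda}\inf_{f\in\mathcal F}\big\{\|F_A-f\|_\infty+\|f-\widehat F_A^{\rm pre}\|_n\big\}.\tag{1}$$
The first term controls the kernel away from the design points.

**Chained estimator.** A *decomposition* of $\Lambda$ consists of finitely many finite layers $\mathcal S_k$ of functions $s:\mathcal Y\to\{-1,0,1\}$, called increments. Each increment is a signed sum of at most $r$ indicators of members of $\Lambda$. For every $A$ and $k$, the decomposition specifies $s_k(A)\in\mathcal S_k\cup\{0\}$, so that $\sum_ks_k(A)$ approximates $1_A$. Appendix B.5 builds two decompositions from a reference probability measure $\nu$. One uses dyadic boxes, and the other uses differences between successive nets.

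Give layer $k$ a class $\mathcal F_k$ with complexity $H_k$ and accuracy $b_k$. For a constant $M\ge1$ and $s\in\mathcal S_k$, put
$$\alpha=\frac{\log n}n,\qquad \sigma_s=\min\big[1,\,M\max\{\nu(s\ne0),\alpha\}\big],\qquad \psi(v)=\operatorname{sign}(v)(|v|-2rb_k)_+ .$$
Form $\mathcal G_s$ by replacing the indicators in $s$ with arbitrary members of $\mathcal F_k$ and truncating the sum to $[-\sigma_s,\sigma_s]$. Define
$$T_s(g,g')=\frac1n\sum_{i=1}^n\psi\big(g(x_i)-g'(x_i)\big)\{g(x_i)+g'(x_i)-2s(y_i)\}.\tag{2}$$
Let $\widehat g_s\in\mathcal G_s$ minimize $\sup_{g'\in\mathcal G_s}T_s(g,g')$ to within $\sigma_s/n$. When $b_k=0$, this is least squares.

Set $\widetilde F_A=\sum_k\widehat g_{s_k(A)}$, with $\widehat g_0=0$. For each $x$, let $\widehat F^{\rm ch}(x)$ be a probability measure $\mu$ that minimizes $\sup_{A\in\Lambda}|\mu(A)-\widetilde F_A(x)|$ to within $1/n$. Rounding the finitely many values $\widehat g_s(x)$ to a fine grid gives a measurable choice.

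## 3 Theory

### 3.1 General theory for preliminary estimator

We use the same local entropy as RMM:
$$\mathcal D(\rho)=\{h\in\mathcal F-\mathcal F:\|h\|_n\le\rho\},\qquad \mathcal J(\rho)=\int_0^\rho\sqrt{\log N(\epsilon,\mathcal D(\rho),\|\cdot\|_n)}\,d\epsilon .$$

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Suppose $\mathcal J(\rho)\le c\sqrt n\rho^2$ for all $\rho\ge\rho_*$, and let $\delta\in(0,1)$. Conditionally on the design, with probability at least $1-\delta$, every $A\in\Lambda$ satisfies*
$$\|\widehat F_A^{\rm pre}-F_A^*\|_n\le5\inf_{f\in\mathcal F_A}\|f-F_A^*\|_n+\rho_*+C\sqrt{\frac{V+\log(2/\delta)}n}.$$

Chains have $V=1$, and orthants in $\mathbb R^u$ have $V=u$. Thus the squared-error terms $\log n/n$ and $u\log n/n$ of RMM become $1/n$ and $u/n$. Each event pays only its own approximation error, and no envelope is needed.

### 3.2 General theory for projected estimator

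**Theorem 2.** *Let $\mathcal F$ have complexity $H$ and accuracy $b$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sup_{A\in\Lambda}\Big\{\|\widehat F_A^{\rm proj}-F_A^*\|^2+\|\widehat F_A^{\rm proj}-F_A^*\|_n^2\Big\}\le C\Big\{b^2+\frac{H+V+\log(2/\delta)}n\Big\},$$
*where $C$ is universal.*

A family of $m\ge2$ sets has $V\le\log_2m$. The stochastic term $\bar a_mH/n$ in the oracle bound of RMM is therefore replaced by at most $(H+\log m)/n$, and the average over sets is replaced by a maximum. Their general approximation term is defined through a latent parametrization and differs from $b$. Under hierarchical composition both are $O(\sqrt{\phi_n})$, so the comparison is direct.

If the versions $F_A^*$ are only assumed inclusion-consistent, as in RMM, one minimizes (1) over inclusion-consistent families. The proof is unchanged.

### 3.3 General theory for chained estimator

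**Assumption 1.** There are a known $M\ge1$ and a probability measure $\nu$ such that $F_B^*(x)\le M\nu(B)$ for all $x$ and all measurable $B$. Either $\nu$ is known, or it is the marginal law of $Y$.

In the second case, the estimator uses the empirical law of $n$ held-out responses in place of $\nu$, and multiplies $M$ by a constant.

**Example 1.** The second case holds on any response space if the conditional densities, with respect to some unknown measure, lie between two positive constants. The first holds, with a Cauchy $\nu$, for Gaussian responses whose mean is bounded and whose variance is bounded above and away from zero.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) Let $\Lambda=\{A^1\cap\dots\cap A^u:A^a\in\Lambda^a\}$, where $\Lambda^1,\dots,\Lambda^u$ are chains. Use the box decomposition, with one class of complexity $H$ and accuracy $b$ in all layers. Then*
$$\mathbb E\mathcal L_{\rm Kol}(\widehat F^{\rm ch})\le C_u(\log n)^{2u}\Big\{b^2+\frac{M(H+\log n)}n\Big\}.$$

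*(b) Let $V<\infty$, and let $J\ge0$ be an integer with $2^{-J}\ge\alpha$. With the net decomposition in layers $0,\dots,J$,*
$$\{\mathbb E\mathcal L_{\rm Kol}(\widehat F^{\rm ch})\}^{1/2}\le C_V\bigg[M2^{-J}+\sum_{k=0}^J\bigg\{b_k+\sqrt{\frac{M2^{k(V-1)}(H_k+\log n)}n}\bigg\}\bigg].$$

Part (a) covers both the chains and the orthants of RMM. Discretizing a setwise bound gives much less. Summing an error $\phi_n$ over $m$ members of a chain yields $m\phi_n+m^{-2}$, which is at best of order $\phi_n^{2/3}$. Criterion (2) avoids this loss because the approximation error is paid once per layer, however many increments the layer contains.

### 3.4 ReLU neural networks theory

Let $\mathcal H=\mathcal H(l,\mathcal P)$ be the hierarchical composition class of Appendix A, whose components have smoothness $p$ and input dimension $K$ with $(p,K)\in\mathcal P$. Put
$$\gamma=\max_{(p,K)\in\mathcal P}\frac Kp,\qquad\phi_n=\max_{(p,K)\in\mathcal P}n^{-2p/(2p+K)}=n^{-2/(2+\gamma)} .$$
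Appendix A also defines a class $\mathcal N_n$ of dense ReLU networks and finite subsets $\mathcal N_n(\epsilon)$. The upper bounds allow any $P_X$.

**Corollary 1.** *Suppose $F_A^*\in\mathcal H$ for all $A\in\Lambda$. With $\mathcal F=\mathcal N_n(\sqrt{\phi_n})$,*
$$\mathbb E\mathcal L_{\rm set}(\widehat F^{\rm proj})\le C\min\{1,\phi_n+V/n\},$$
*where $C$ depends only on $\mathcal H$. The same bound holds in the empirical norm. With $\mathcal F=\mathcal N_n$, it holds with $\phi_n\log^4n$ in place of $\phi_n$.*

**Corollary 2.** *Suppose also that Assumption 1 holds. For suitable classes $\mathcal F_k=\mathcal N_n(\epsilon_k)$,*
$$\mathbb E\mathcal L_{\rm Kol}(\widehat F^{\rm ch})\le C\begin{cases}\phi_n(\log n)^{2u}&\text{in the setting of Theorem 3(a)},\\ \phi_n(\log n)^2&\text{if }V=1,\\ n^{-2/(V+1+\gamma)}&\text{if }2\le V<\infty.\end{cases}$$
*Here $C$ depends only on $\mathcal H$, $M$, and $u$ or $V$.*

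### 3.5 Lower bounds

Below, $X$ is uniform on $[0,1]^d$. Infima range over all estimators, whether kernels or not. Suprema range over laws with $F_A^*\in\mathcal H$ for all $A\in\Lambda$.

**Theorem 4.** *Let $(p,K)\in\mathcal P$ attain $\gamma$, with $K\le d$. Suppose the norm bound defining $\mathcal H$ exceeds a constant depending on $\mathcal P$.*

*(a) For every $\Lambda$ containing a set other than $\varnothing$ and $\mathcal Y$,*
$$\inf\sup\mathbb E\mathcal L_{\rm set}\ge c\min\{1,\phi_n+V/n\}.$$

*In (b) and (c), suppose further that $K\ge2$ and that $l$ exceeds a constant depending on $d$.*

*(b) Fix $V\ge2$. Let $\zeta=0$ if $d\ge K+V$ and some pair in $\mathcal P$ has smoothness $1$. Otherwise suppose $d\ge K+2pV$, and let $\zeta=2KV/(d-K)$. For every $n$, there are a family of VC dimension at most $V$ and a known $\nu$ such that, over laws satisfying Assumption 1 with $M=2$,*
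$$\inf\sup\mathbb E\mathcal L_{\rm Kol}\ge c\,n^{-2/(V+1+\gamma-\zeta)} .$$

*(c) Suppose $d>K$ and some pair in $\mathcal P$ has smoothness $1$. For $\Lambda=\{(-\infty,t]:t\in\mathbb R\}$, without Assumption 1,*
$$\inf\sup\mathbb E\mathcal L_{\rm Kol}\ge c\,n^{-2/(d-K+1+\gamma)} .$$

*The constants $c>0$ depend only on $\mathcal H$ and, in (b), on $V$.*

Part (a) matches Corollary 1 for each individual family. Since $\mathcal L_{\rm Kol}\ge\mathcal L_{\rm set}$, it also matches the first two cases of Corollary 2 up to logarithms. Part (b) matches the third case exactly when $\zeta=0$, and in general $\zeta\to0$ as $d\to\infty$.

For example, compositions of bivariate Lipschitz functions have $\phi_n=n^{-1/2}$. With a bounded density, the Kolmogorov rate is $n^{-1/2}$ up to logarithms for quadrants in the plane. It is exactly $n^{-2/5}$ for the worst families of the same VC dimension, when $d\ge4$. Without a density bound, it is no better than $n^{-2/(d+1)}$ even for half-lines.

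## 4 Conclusion

In the setwise loss, the family of events costs an additive $V/n$, and requiring a valid conditional distribution does not change the rate. In the Kolmogorov loss, the geometry of the family can change the exponent.

Our kernel bounds concern new estimators, not the constrained estimator of RMM. These estimators are defined by global optimization and are tuned with knowledge of $\mathcal H$ and $M$. We make no claim about computation, and the rates without logarithms use finite subsets of the network class. The exact logarithmic factor for chains in $\mathcal L_{\rm Kol}$ remains open. So does the exact worst-case exponent at fixed $d$ when all components have smoothness greater than one.

## Appendix A. Neural Network Preliminaries

Fix a finite $\mathcal P\subset[1,\infty)\times\mathbb N$ and a norm bound $C_{\mathcal H}\ge1$. A *component* of type $(p,K)\in\mathcal P$ is a function $\mu:\mathbb R^K\to\mathbb R$ with two properties. Its derivatives of orders $0,\dots,p_0$, where $p_0=\lceil p\rceil-1$, are bounded by $C_{\mathcal H}$. Those of order $p_0$ are $(p-p_0)$-Hölder with constant $C_{\mathcal H}$. Components are uniformly Lipschitz because $p\ge1$.

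Following Kohler and Langer (2021), let $\mathcal H(0,\mathcal P)$ consist of the coordinate maps on $[0,1]^d$. Let $\mathcal H(l,\mathcal P)$ consist of the functions $\mu(f_1,\dots,f_K)$, with $\mu$ a component and $f_i\in\mathcal H(l-1,\mathcal P)$. RMM let $(l,\mathcal P)$ vary with $A$ within uniform bounds. That case reduces to a single class with the same $\phi_n$: keep the infimal smoothness for each $K$, enlarge $C_{\mathcal H}$, and pad with identity maps.

Let $\mathcal N_n$ be the class of fully connected ReLU networks of depth $\lceil C\log n\rceil$ and width $\lceil C\sqrt{n\phi_n}\rceil$, with output clipped to $[0,1]$. Here $C$ is sufficiently large, depending on $\mathcal H$.

**Lemma 1.** *(i) Every $[0,1]$-valued $f\in\mathcal H$ is within supremum distance $C\sqrt{\phi_n}$ of a member of $\mathcal N_n$, and $\mathcal N_n$ has complexity $Cn\phi_n\log^4n$.*

*(ii) For $\sqrt{\phi_n}\le\epsilon\le1$, there is a subset $\mathcal N_n(\epsilon)\subset\mathcal N_n$ with $\log|\mathcal N_n(\epsilon)|\le C\epsilon^{-\gamma}$ that approximates every such $f$ to within $C\epsilon$.*

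*Proof.* The approximation in (i) is Theorem 3 of Kohler and Langer (2021), and clipping does not increase the error. A ReLU class with $W$ weights and depth $L$ has pseudo-dimension $v=O(WL\log W)$ (Bartlett et al., 2019). Here this is $O(n\phi_n\log^3n)$. The uniform entropy is then at most $Cv\log(e/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7), which proves (i).

For (ii), components of type $(p,K)$, restricted to $[-C_{\mathcal H},C_{\mathcal H}]^K$, have supremum-norm entropy $O(\epsilon^{-K/p})$ (ibid., Theorem 2.7.1). There are finitely many composition trees, and replacing each component by a net point changes the composition by $O(\epsilon)$. Hence the $[0,1]$-valued members of $\mathcal H$ have an internal $C\epsilon$-net of log-size $O(\epsilon^{-\gamma})$. Replace each of its elements by a network from (i). ∎

## Appendix B. Proofs for the General Theory

### B.1 Standard results

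**(S1)** For any probability measure $Q$ and $\epsilon\in(0,1]$, the family $\Lambda$ contains an $\epsilon$-net for the distance $Q(A\triangle B)$ of size at most $e(V+1)(2e/\epsilon)^V$ (Haussler, 1995).

**(S2)** Let $T\subset\mathbb R^n$ lie in the $\|\cdot\|_n$-ball of radius $\rho$ about zero. Let $\xi$ be a Rademacher vector and $Z=\sup_{t\in T}|\langle\xi,t\rangle_n|$. For $\lambda>0$,
$$\mathbb EZ\le\frac C{\sqrt n}\Big\{\rho+\int_0^\rho\sqrt{\log N(\epsilon,T,\|\cdot\|_n)}\,d\epsilon\Big\},\qquad\mathbb Ee^{\lambda Z}\le2e^{\lambda\mathbb EZ+C\lambda^2\rho^2/n}.$$
These follow from Dudley's bound and concentration for convex Lipschitz functions (Boucheron et al., 2013, Corollary 13.2 and Theorem 6.10).

**(S3)** If the members of $\mathcal G$ are bounded in absolute value by $B$, then
$$\mathbb P\{\exists h\in\mathcal G:\|h\|>2\|h\|_n+\epsilon\}\le3\sup_QN(\epsilon/50,\mathcal G,L^2(Q))\,e^{-n\epsilon^2/(288B^2)},$$
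with $Q$ finitely supported (Györfi et al., 2002, Theorem 11.2).

**(S4)** For a family with shatter function $S$, with probability at least $1-\delta$, all its members satisfy $P(B)\le2P_n(B)+4\log\{4S(2n)/\delta\}/n$ (Boucheron et al., 2005, Theorem 5.1).

### B.2 Proof of Theorem 1

Condition on the design. Put $e_i^A=1_A(y_i)-F_A^*(x_i)$ and
$$Z(\rho)=\sup_{A\in\Lambda,\ h\in\mathcal D(\rho)}|\langle e^A,h\rangle_n| .$$
By symmetrization, $\mathbb Ee^{\lambda Z(\rho)}\le\mathbb Ee^{2\lambda Z'}$, where $Z'$ is the Rademacher supremum over
$$T=\{(1_A(y_i)h(x_i))_{i\le n}:A\in\Lambda,\ h\in\mathcal D(\rho)\}.$$

**Covering entropy.** Fix the responses and $\epsilon\le\rho$. Take an internal $2\epsilon$-net of $\mathcal D(\rho)$ with at most $N(\epsilon,\mathcal D(\rho),\|\cdot\|_n)$ elements. For each nonzero net point $h'$, apply (S1) at radius $(\epsilon/\rho)^2$ to the probability measure $Q\propto\sum_ih'(x_i)^2\delta_{y_i}$. Since
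$$\|1_Ah-1_Bh'\|_n\le\|h-h'\|_n+\rho\,Q(A\triangle B)^{1/2},$$
we get
$$\log N(3\epsilon,T,\|\cdot\|_n)\le\log N(\epsilon,\mathcal D(\rho),\|\cdot\|_n)+CV\log(e\rho/\epsilon).$$
This bound does not depend on the responses. By (S2) and Chernoff's inequality, with probability at least $1-2e^{-t}$,
$$Z(\rho)\le Cn^{-1/2}\{\mathcal J(\rho)+\rho\sqrt{V+t}\}.\tag{3}$$

**Peeling.** Let $t=\log(2/\delta)$, $\rho_0=\rho_*+C_1\sqrt{(V+t)/n}$ and $\rho_j=2^j\rho_0$. Apply (3) at $\rho_j$ with $t+j$ in place of $t$. If $c$ is small and $C_1$ is large, then with probability at least $1-\delta$ we have $Z(\rho_j)\le\rho_j^2/16$ for all $j\ge1$. On this event, $|\langle e^A,h\rangle_n|\le\|h\|_n^2/4$ for every $A$ and every $h\in\mathcal F-\mathcal F$ with $\|h\|_n>\rho_0$.

**Basic inequality.** Let $f\in\mathcal F_A$ and $h=\widehat F_A^{\rm pre}-f$. Least squares optimality gives
$$\|h\|_n^2\le2\langle e^A,h\rangle_n+2\|f-F_A^*\|_n\|h\|_n .$$
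Hence $\|h\|_n\le\max\{\rho_0,4\|f-F_A^*\|_n\}$. The triangle inequality completes the proof. ∎

### B.3 Proof of Theorem 2

The complexity condition gives $\mathcal J(\rho)\le C\rho\sqrt H$ for $\rho\ge1/n$, so Theorem 1 applies with $\rho_*=C\sqrt{H/n}$. Put
$$\eta=b+\sqrt{\{H+V+\log(2/\delta)\}/n}.$$
By Theorem 1 and (S3), with probability at least $1-\delta$,
$$\sup_A\|\widehat F_A^{\rm pre}-F_A^*\|_n\le C\eta,\qquad\|h\|\le2\|h\|_n+C\eta\quad\text{for all }h\in\mathcal F-\mathcal F.\tag{4}$$

Choose $G_A\in\mathcal F$ with $\|G_A-F_A^*\|_\infty\le b$. Taking $f=G_A$ in (1) shows that $\Gamma(F^*)\le C\eta$, and hence $\Gamma(\widehat F^{\rm proj})\le C\eta$. Each $A$ therefore has an $f_A\in\mathcal F$ with
$$\|\widehat F_A^{\rm proj}-f_A\|_\infty+\|f_A-\widehat F_A^{\rm pre}\|_n\le C\eta .$$
It follows that $\|f_A-G_A\|_n\le C\eta$, and (4) gives $\|f_A-G_A\|\le C\eta$. The differences $\widehat F_A^{\rm proj}-f_A$ and $G_A-F_A^*$ are $O(\eta)$ in supremum norm. Adding the three differences proves both bounds. ∎

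### B.4 Auxiliary result for Theorem 3

**Lemma 2.** *Let $s\in\mathcal S_k$ satisfy $F^*_{|s|}\le\sigma_s$ everywhere. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\big\|(|\widehat g_s-F_s^*|-3rb_k)_+\big\|^2\le C_r\,\sigma_s\frac{H_k+t}n .$$

*Proof.* Drop the subscripts, write $g^*=F_s^*$, and note that $1/n\le\sigma\le1$. Since $|g^*|\le\sigma$, truncation does not increase the distance to $g^*$. So some $g_0\in\mathcal G$ satisfies $\|g_0-g^*\|_\infty\le rb$.

Put $h_g=\psi(g-g_0)$ and $e_i=s(y_i)-g^*(x_i)$. Pointwise,
$$h_g\{(g-g_0)+2(g_0-g^*)\}\ge|h_g|(|g-g_0|-2rb)=h_g^2 .$$
Therefore
$$T(g,g_0)\ge\|h_g\|_n^2-2\langle e,h_g\rangle_n ,\tag{5}$$
and no approximation term remains.

Truncation and $\psi$ are 1-Lipschitz, so $N(\epsilon,\{h_g\},L^2(Q))\le N(\epsilon/r,\mathcal F,L^2(Q))^r$. Given the design, the class $\{h_g\}$ thus has an internal $n^{-2}$-net in $\|\cdot\|_n$ of log-size at most $C_rH$.

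The $e_i$ are conditionally independent and centered, with $|e_i|\le2$ and variance at most $\sigma$. Also $|h_g|\le2\sigma$. For each net point $h$, Bernstein's inequality gives, with probability at least $1-e^{-t'}$,
$$\langle e,h\rangle_n\le\|h\|_n\sqrt{\frac{2\sigma t'}n}+\frac{3\sigma t'}n\le\frac{\|h\|_n^2}{16}+\frac{11\sigma t'}n .$$
Take $t'=C_rH+t$ and a union bound. Passing from the net to the whole class replaces $1/16$ by $1/8$ and adds $O(n^{-2})=O(\sigma/n)$. By (5), with probability at least $1-e^{-t}$,
$$T(g,g_0)\ge\tfrac34\|h_g\|_n^2-\kappa\quad\text{for all }g\in\mathcal G,\qquad\kappa=C_r\sigma(H+t)/n\ge\sigma/n .$$

Because $\psi$ is odd, $T(g_0,g)=-T(g,g_0)\le\kappa$ for every $g$. The definition of $\widehat g$ now gives $T(\widehat g,g_0)\le2\kappa$, so $\|h_{\widehat g}\|_n^2\le4\kappa$.

Apply (S3) to $\{h_g\}$, with $B=2\sigma$ and $\epsilon^2$ a large multiple of $\kappa$. Since $\sigma^2\le\sigma$ and $\epsilon/50\ge1/n$, its failure probability is at most $e^{-t}$. Hence $\|h_{\widehat g}\|^2\le C_r\kappa$. Finally, $|\widehat g-g^*|\le|h_{\widehat g}|+3rb$. ∎

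### B.5 Proof of Theorem 3

**The reference measure.** Let $r=2^u$ in (a) and $r=2$ in (b). We use Assumption 1 only through
$$F_B^*(x)\le M\max\{\nu(B),\alpha\}\tag{6}$$
for sets $B$ in an algebra generated by $r$ members of $\Lambda$. This is immediate when $\nu$ is known.

These sets have a polynomial shatter function. In (b) this follows from Sauer's lemma, and in (a) it holds because a chain has at most $n+1$ traces on $n$ points. In the second case of Assumption 1, (S4) therefore gives (6) for the held-out empirical law with probability at least $1-1/n$, after multiplying $M$ by $C_u$ or $C_V$. We condition on the held-out responses and work on that event.

**A bound for any decomposition.** Put
$$\tau=\sup_A\Big\|F_A^*-\sum_kF^*_{s_k(A)}\Big\|_\infty,\qquad W_k=\sum_{s\in\mathcal S_k}\sigma_s .$$
At every $x$,
$$\sup_A|\widetilde F_A-F_A^*|\le\tau+\sum_k\bigg[3rb_k+\Big\{\sum_{s\in\mathcal S_k}(|\widehat g_s-F_s^*|-3rb_k)_+^2\Big\}^{1/2}\bigg].$$
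Since $F^*(x)$ is a candidate in the final projection, replacing $\widetilde F$ by $\widehat F^{\rm ch}$ at most doubles the left side and adds $1/n$.

By (6), Lemma 2 applies to every increment. Both decompositions below have at most $n^C$ increments. Take $t=C\log n$ in Lemma 2, and use a union bound and Minkowski's inequality. The loss is at most one on the exceptional event, which has probability $O(1/n)$. We obtain
$$\{\mathbb E\mathcal L_{\rm Kol}\}^{1/2}\le C\bigg[n^{-1/2}+\tau+\sum_k\Big\{b_k+\sqrt{W_k(H_k+\log n)/n}\Big\}\bigg],\tag{7}$$
with $\tau$ and $W_k$ replaced by the deterministic upper bounds that follow.

**Box decomposition.** Part (a) is trivial if $M\alpha>1$, so assume otherwise. Let $J$ be the largest integer with $2^{-J}\ge\alpha$, and partition $[0,1]$ into $2^J$ equal intervals. For each interval that contains the $\nu$-mass of a member of $\Lambda^a$, choose one such member. This gives $B_1^a\subset\dots\subset B_{m_a}^a$ with $m_a\le2^J$. Put $B_0^a=\varnothing$.

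By nestedness, every $A\in\Lambda$ satisfies $\nu(A\triangle B)\le u2^{-J}$ for some $B=\bigcap_aB_{j_a}^a\in\Lambda$.

For $0\le k\le J$, a *block of order* $k$ is a set $B^a_{(i+1)2^k}\setminus B^a_{i2^k}$ with $i\ge0$ and $(i+1)2^k\le m_a$. A *box of shape* $(k_1,\dots,k_u)$ is an intersection of blocks of these orders, one from each chain. Boxes have three properties:

- Distinct boxes of one shape are disjoint.
- The indicator of a box is a signed sum of at most $2^u$ indicators from $\Lambda$, as one sees by expanding the product.
- By the binary expansions of the $j_a$, the set $B$ is a disjoint union of boxes, with at most one of each shape.

Use one layer per shape, containing the indicators of its boxes of mass at least $2^{-J}$. Assign to $A$ the retained boxes of $B$. There are $(J+1)^u\le C_u(\log n)^u$ layers. Each has at most $2^J$ elements and total weight $W\le M$. By (6),
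$$\tau\le\{u+(J+1)^u\}M2^{-J}\le C_u(\log n)^u\sqrt{M\alpha}.$$
Substitution into (7) proves (a).

**Net decomposition.** Let $\Lambda_0=\{A_0\}$ for any $A_0\in\Lambda$. For $1\le k\le J$, take from (S1) a $2^{-k}$-net $\Lambda_k$ under $\nu$, of size at most $C_V2^{kV}$. Give each $B\in\Lambda_k$ a parent $B'\in\Lambda_{k-1}$ with $\nu(B\triangle B')\le2^{1-k}$. Put
$$\mathcal S_0=\{1_{A_0}\},\qquad\mathcal S_k=\{1_B-1_{B'}:B\in\Lambda_k\}.$$
Assign to $A$ the increments on the path from $A_0$ to its nearest member of $\Lambda_J$. Their sum telescopes, so $\tau\le M2^{-J}$. Also $W_k\le C_VM2^{k(V-1)}$. Substitution into (7) proves (b). ∎

## Appendix C. DNN Theory

**Proof of Corollary 1.** By Lemma 1, $\mathcal N_n(\sqrt{\phi_n})$ has accuracy $C\sqrt{\phi_n}$ and complexity $C\phi_n^{-\gamma/2}=Cn\phi_n$. Integrate the tail bound of Theorem 2, and use that the loss is at most one. For $\mathcal N_n$, use Lemma 1(i) instead. ∎

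**Proof of Corollary 2.** The first case is Theorem 3(a) with $\mathcal N_n(\sqrt{\phi_n})$. For the others, put
$$\epsilon=n^{-1/(V+1+\gamma)},\qquad J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad\epsilon_k=\big(2^{k(V-1)}/n\big)^{1/(2+\gamma)} .$$
Then $2^{-J}\ge n^{-1/2}\ge\alpha$, and $\sqrt{\phi_n}\le\epsilon_k\le\epsilon$ for $0\le k\le J$. Lemma 1 gives $b_k\le C\epsilon_k$ and $H_k+\log n\le C\epsilon_k^{-\gamma}$.

Since $2^{k(V-1)}\epsilon_k^{-\gamma}/n=\epsilon_k^2$, the bound in Theorem 3(b) is at most $C(\epsilon+\sum_k\epsilon_k)$. For $V\ge2$, the sum is geometric and is $O(\epsilon)$. For $V=1$, it equals $(J+1)\sqrt{\phi_n}$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Preliminaries

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose sample laws indexed by $\theta\in\{0,1\}^m$ are within total variation $1/2$ whenever their indices differ in one coordinate. Then every estimator of $\theta$ has worst-case expected Hamming error at least $m/4$.

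If $G_\theta=G_0+\sum_i\theta_i\varphi_i$, with the $\varphi_i$ disjointly supported, rounding any estimator $\widehat G$ to the nearest $G_\theta$ therefore gives
$$\max_\theta\mathbb E_\theta\|\widehat G-G_\theta\|^2\ge\frac m{16}\min_i\|\varphi_i\|^2.\tag{8}$$

Let $z$ denote the first $K$ coordinates of $x$. Fix a smooth $\omega$ with values in $[0,1]$, supported in $(0,1)^K$ and equal to one on $[1/4,3/4]^K$. For an integer $L\ge1$, put
$$\omega_k(z)=c_0L^{-p}\omega(Lz-k),\qquad k\in\{0,\dots,L-1\}^K .$$
For small $c_0\le1/4$, every subsum of these bumps is a component of type $(p,K)$.

Since $C_{\mathcal H}$ is large, constants in $[0,1]$ and identity maps on $[-2,2]$ extend to components. When $K\ge2$, so do sums, differences and products of two arguments in $[-2,2]$. Unused levels are filled with identities.

### D.2 Proof of part (a)

Choose $A\in\Lambda$, $y'\in A$ and $y''\notin A$. Let $Y=y'$ with conditional probability $G_\theta=1/2+\sum_k\theta_k\omega_k$, and $Y=y''$ otherwise. Every event probability is $0$, $1$, $G_\theta$ or $1-G_\theta$, and so lies in $\mathcal H$.

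Take $L=\lceil n^{1/(2p+K)}\rceil$. Neighboring sample laws have Kullback–Leibler divergence at most $Cnc_0^2L^{-2p-K}\le Cc_0^2$. For small $c_0$, Pinsker's inequality and (8) give a lower bound of order $L^{-2p}\asymp\phi_n$. This suffices when $V=1$.

For $V\ge2$, let $m=\min\{\lfloor V/2\rfloor,n\}$ and $\eta=c_0\sqrt{m/n}$. Arrange $2m$ shattered points in pairs. Let $Y$ be independent of $X$, with a law $P_\theta$ that gives the two points of pair $j$ masses $\{1\pm\eta(2\theta_j-1)\}/(2m)$. Neighboring sample laws again have divergence at most $Cc_0^2$. By shattering,
$$\sup_{A\in\Lambda}|P_\theta(A)-P_{\theta'}(A)|=\eta\operatorname{Ham}(\theta,\theta')/m .$$
Let $\widehat\theta$ minimize $\sup_A|\int\widehat F_A\,dP_X-P_\theta(A)|$. Then $\mathcal L_{\rm set}^{1/2}\ge\eta\operatorname{Ham}(\widehat\theta,\theta)/(2m)$. Assouad's lemma and Jensen's inequality give risk at least $\eta^2/64\asymp\min\{1,V/n\}$. Together, the two bounds prove (a). ∎

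### D.3 Localized perturbations

In (b) and (c), each event carries its own regression problem on its own small region of the covariate space. The Kolmogorov loss adds up the errors over these regions.

Let $w$ denote the next $D\le d-K$ coordinates of $x$. Partition $[0,1]^D$, up to boundaries, into $m=R^D$ equal open cubes $C_j$. Suppose $\varphi_{jk}$ vanishes unless $\omega_k(z)>0$ and $w\in C_j$, and that
$$0\le\varphi_{jk}\le\frac1{2q},\qquad\|\varphi_{jk}\|^2\ge\frac c{q^2mL^K},\qquad n\le qmL^K.\tag{9}$$
For a binary array $\theta$, write $g_j=\sum_k\theta_{jk}\varphi_{jk}$.

**Lemma 3.** *Suppose kernels $F^\theta$ and sets $A_1,\dots,A_m\in\Lambda$ satisfy $F^\theta_{A_j}=f_j+\lambda g_j$, where $f_j$ and $\lambda\ge1/2$ do not depend on $\theta$. Suppose also that flipping $\theta_{jk}$ changes $F^\theta(x)$ by at most $\varphi_{jk}(x)$ in total variation. Then every estimator has $\max_\theta\mathbb E_\theta\mathcal L_{\rm Kol}\ge cq^{-2}$.*

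*Proof.* By (9), neighboring sample laws are within total variation $n\int\varphi_{jk}\le n/(2qmL^K)\le1/2$. Define $\widehat G=\widehat F_{A_j}-f_j$ on $\{w\in C_j\}$, and let $G_\theta=\lambda\sum_{j,k}\theta_{jk}\varphi_{jk}$. Then $\|\widehat G-G_\theta\|^2\le\mathcal L_{\rm Kol}$, and (8) applies. ∎

We give two constructions that satisfy (9) and have $g_j\in\mathcal H$ for large enough $l$.

**Construction I: some pair has smoothness 1.** Let $q$ be the least power of two with $q^{D+1+\gamma}\ge n$. Take $R=q$ and $L=\lceil q^{1/p}\rceil$. For $C_j=\prod_aI_{ja}$, put
$$\Delta_j(w)=\min_{a\le D}\operatorname{dist}(w_a,\mathbb R\setminus I_{ja}),\qquad\varphi_{jk}=\min\{\Delta_j,\omega_k\}.$$
Then $\varphi_{jk}\le1/(2q)$, and $\varphi_{jk}\ge c/q$ when every coordinate lies in the middle half of its interval. Since $qmL^K\ge q^{D+1+\gamma}$, condition (9) holds.

Moreover, $g_j=\min\{\Delta_j,\sum_k\theta_{jk}\omega_k\}$. The distance functions are univariate and Lipschitz, and $\min(a,b)=a-(a-b)_+$. Hence $g_j\in\mathcal H$.

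**Construction II: general $\mathcal P$.** Take $D=d-K\ge2pV$ and $\zeta=2KV/D$. Let $q=2^{iD}$ and $R=2^{iV}$, where $i$ is the least positive integer with $q^{V+1+\gamma-\zeta}\ge n$. Then $m=q^V$ and $q^{1/p}\ge R^2$. Take $L=\lceil q^{1/p}/R^2\rceil$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-1/4,1/4)$ and equal to one on $[0,1/16]$. With $c_j$ the center of $C_j$, put
$$\chi_j(w)=c_0R^{-2p}\chi(R^2|w-c_j|^2),\qquad\varphi_{jk}=\chi_j\omega_k .$$
The maximum of $\varphi_{jk}$ lies between $2^{-p}c_0^2/q$ and $c_0^2/q$, and is attained on a fixed fraction of its box. Also $qmL^K\ge q^{V+1+\gamma-\zeta}$, so (9) holds.

For small $c_0$, the function $\chi_j$ is a $p$-smooth component applied to $|w-c_j|^2/D$, and this argument is built from sums and products. Hence $g_j=\chi_j\sum_k\theta_{jk}\omega_k\in\mathcal H$.

### D.4 Proof of part (b)

Use Construction I with $D=V$ when $\zeta=0$, and Construction II otherwise. In both cases, $q$ is a power of two, $m=q^V$, and $q\asymp n^{1/(V+1+\gamma-\zeta)}$.

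Let $\Pi$ be the projective space of dimension $V$ over $\mathbb F_q$. Take $\mathcal Y=\Pi\cup\{*\}$, and let $\Lambda=\{A_1,\dots,A_m\}$ consist of $m$ of the $(q^{V+1}-1)/(q-1)$ hyperplanes. A shattered set lies in a hyperplane. It is also linearly independent, since a point in the span of the others belongs to every hyperplane containing them. So the VC dimension is at most $V$.

Let $\nu_j$ be uniform on $A_j$. For $i\ne j$,
$$\nu_j(A_i)=\beta:=\frac{q^{V-1}-1}{q^V-1}\in\Big[\frac1{2q},\frac12\Big].$$
Give each point of $\Pi$ the $\nu$-mass $\beta/|A_1|$. These masses sum to
$$\frac{(q^{V-1}-1)(q^{V+1}-1)}{(q^V-1)^2}\le1,$$
and we put the remainder on $*$. Then $\nu(A_i)=\beta$ and $\nu_j\le\nu/\beta$. Define
$$F^\theta(x)=\nu+\sum_jg_j(x)(\nu_j-\nu).$$

At each $x$, at most one $g_j$ is nonzero, and it is at most $1/(2q)\le\beta$. Thus $F^\theta$ is a kernel with $F^\theta(x)\le2\nu$. Furthermore,
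$$F^\theta_{A_i}=\beta+(1-\beta)g_i\in\mathcal H,$$
so the perturbation of one event is invisible to all the others. Flipping $\theta_{jk}$ changes the kernel by $\pm\varphi_{jk}(\nu_j-\nu)$. Lemma 3 gives the lower bound $cq^{-2}$. ∎

### D.5 Proof of part (c)

Use Construction I with $D=d-K$, and number the cubes lexicographically. Let $F^\theta(x)$ put mass $g_j(x)$ at $2j-1$ and mass $\Delta_j(w)-g_j(x)$ at $2j$, for $j\le m$. Put the remaining mass at $2m+1$. For $A_j=(-\infty,2j-1]$,
$$F^\theta_{A_j}=\sum_{i<j}\Delta_i+g_j .$$
Every half-line has probability of this form, or $\sum_{i\le j}\Delta_i$, or $0$ or $1$.

It remains to show that the partial sums lie in $\mathcal H$, at a depth independent of $n$. A lexicographic initial segment of $\{1,\dots,q\}^D$ is a disjoint union of at most $D$ product sets $E_1\times\dots\times E_D$. Over one such product, the sum of the $\Delta_i$ equals
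$$\min_{a\le D}\ \sum_{h\in E_a}\operatorname{dist}\Big(w_a,\ \mathbb R\setminus\big(\tfrac{h-1}q,\tfrac hq\big)\Big).$$
Each inner sum is a bounded univariate 1-Lipschitz function, because its terms have disjoint supports. All event probabilities therefore lie in $\mathcal H$ once $l$ exceeds a constant depending on $d$.

Flipping $\theta_{jk}$ moves mass $\varphi_{jk}(x)$ between two points. Lemma 3 gives the lower bound $cq^{-2}\asymp n^{-2/(d-K+1+\gamma)}$. ∎

## Appendix E. Comparison with prior theory

All rows assume hierarchical composition. The last two also use Assumption 1. The lower bounds hold under the conditions of Theorem 4.

| Result | Family | Output | Loss | Rate | Lower bound |
|---|---|---|---|---|---|
| RMM, preliminary | Chain | Separate fits | Worst event, empirical | $\phi_n\log^4n$ | None |
| RMM, preliminary | Orthants in $\mathbb R^u$ | Separate fits | Worst event, empirical | $\phi_n\log^4n+u\log n/n$ | None |
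| RMM, constrained | $m$ sets | Inclusion-consistent | Average, empirical | At best $\bar a_m\phi_n\log^4n$ | None |
| Corollary 1 | Any VC family | Kernel | Worst event, empirical and population | $\phi_n+V/n$ | Matching in $\mathcal L_{\rm set}$ for every family |
| Corollary 2 | Intersections of $u$ chains | Kernel | $\mathcal L_{\rm Kol}$ | $\phi_n(\log n)^{2u}$ | Matching up to logarithms |
| Corollary 2 | Any family, $V\ge2$ | Kernel | $\mathcal L_{\rm Kol}$ | $n^{-2/(V+1+\gamma)}$ | Matching in the worst case |
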